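# A short proof of the Gaussian approximation for jumps in high-dimensional nonparametric time series regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Keilbar, Su and Wang approximate the largest of many studentized local linear jump estimators by a maximum of independent Gaussian variables, allowing for latent variables, serial dependence and strong cross-sectional dependence. We give a short proof of their error bound in both the finite-moment and the sub-exponential case. It rests on a counting inequality for the design and a smooth comparison lemma, both proved here, and quotes no high-dimensional central limit theorem. The original statement omits scale and tail bounds that its proof uses. We make these bounds explicit, show by counterexamples that the theorem is false without them, and give a rate that remains valid when the tail bounds are dropped.

## 1 Introduction

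Tests for a break in one of many time series are often based on the largest of many local statistics (see, e.g., Chen, Wang and Wu, 2022). Critical values then depend, in general, on the correlations between the series. Chen, Keilbar, Su and Wang (2023), henceforth CKSW, found that this dependence disappears when the statistics are localized in a covariate. Their model is

$$
Y_{jt}=h_j(X_{jt},U_{jt})+\tau_j(X_{jt},U_{jt})\mathbf 1_{\{X_{jt}\ge c_{0j}\}}+\sigma_j(X_{jt},U_{jt})\epsilon_{jt},\qquad j\in[N],\ t\in[T],
\tag{1}
$$

with a scalar covariate $X_{jt}$, a latent vector $U_{jt}$ and known thresholds $c_{0j}$. Their main result, Theorem 3.1, is a Gaussian approximation (GA) for the largest studentized jump estimator in which the Gaussian vector has identity covariance.

This paper does two things. First, it gives a shorter proof of that theorem. Everything needed about the covariates is reduced to counting visits to windows. The two sources of noise are then replaced by Gaussian vectors inside a single smooth test function. Apart from textbook inequalities, the argument is self-contained.

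Second, it repairs the statement. Read literally, the theorem is false (Proposition 3.3). Its proof in CKSW uses bounds on the scale and tails of the noise that do not follow from the listed assumptions. We record them as Assumptions 7 and 8, and obtain the full stated rate for every $q>2$, under both the null and the alternative. Theorem 3.2 covers models in which the tail bounds fail.

Three lines of earlier work bear on the argument. The first is whitening by localization, which goes back to Hart (1996) for serial dependence and to CKSW for cross-sectional dependence. From CKSW we also keep the regrouping of the linear process by innovations and the order of conditioning. The projection argument for the covariates is that of Wu (2005).

The second is GA for maxima. The smooth maximum, and its use with Gaussian interpolation, come from Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). The cancellation of third-order terms by exchangeability is due to Fang and Koike (2021, 2022); see also Chernozhukov et al. (2022) and Chernozhukov, Chetverikov and Koike (2023). Lemma A.2 is a compact variant of these arguments, and we claim no novelty for its method. Our leading term has the form obtained for independent sums by Koike (2021). Much sharper bounds, with much longer proofs, are now known for independent sums (Chernozhukov et al., 2026; He and Cheng, 2026) and stationary processes (Jirak, Peer and Wu, 2026). We do not use them.

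The third concerns the failure of GA under heavy tails. Kock and Preinerstorfer (2024) locate the critical dimension at $n^{q/2-1}$ for $n$ observations with $q$ moments. Three of our four counterexamples carry this phenomenon over to (1).

Section 2 defines the statistic, Section 3 states the results, and Section 4 concludes. Appendix A proves the results from three lemmas, which are proved in Appendix B.

*Notation.* We write $|\cdot|_r$ for the $\ell^r$ norm, $|\cdot|_{\max}$ for the largest absolute entry of a matrix, and $\|\cdot\|_r$ for the $L^r$ norm. Positive constants $c,C$, and those implicit in $\lesssim$, depend only on the kernel and the constants in the assumptions. For bandwidths $b_j$, put

$$
b=\max_j b_j,\qquad n=Tb,\qquad L=\log(2N),\qquad \ell=\log(NT).
$$

Throughout, $N\ge2$ and $T$ is large, so that $1\le L\le\ell$ and $L\le2\log N$.

## 2 Model Setup and Test Statistic

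### 2.1 Model Setup

The variables in (1) are generated by three mutually independent i.i.d. sequences $(\iota_t)$, $(\tilde\iota_t)$ and $(\eta_t)$:

$$
X_{jt}=H_j(\iota_t,\iota_{t-1},\dots),\qquad U_{jt}=\tilde H_j(X_{jt},\tilde\iota_t),\qquad \epsilon_{jt}=\sum_{k\ge0}A_{k,j}^\top\eta_{t-k}.
$$

Here $A_{k,j}^\top$ is row $j$ of a deterministic matrix $A_k$. Let $\mathcal F_t=\sigma(\iota_s:s\le t)$ and $\mathcal G_T=\sigma(\iota_s,\tilde\iota_s:s\le T)$.

Let $\tilde h_j(X_{jt})$ and $\tilde\tau_j(X_{jt})$ be the conditional means of $h_j(X_{jt},U_{jt})$ and $\tau_j(X_{jt},U_{jt})$ given $X_{jt}$. The jump is $\gamma_j=\tilde\tau_j(c_{0j})$, and the trend is $f_j(x)=\tilde h_j(x)+(\tilde\tau_j(x)-\gamma_j)\mathbf 1_{\{x\ge c_{0j}\}}$. Then

$$
Y_{jt}=f_j(X_{jt})+\gamma_j\mathbf 1_{\{X_{jt}\ge c_{0j}\}}+e_{jt},\qquad e_{jt}=\zeta_{jt}+\sigma_{jt}\epsilon_{jt},
$$

where $\sigma_{jt}=\sigma_j(X_{jt},U_{jt})$ and

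$$
\zeta_{jt}=h_j(X_{jt},U_{jt})-\tilde h_j(X_{jt})+\{\tau_j(X_{jt},U_{jt})-\tilde\tau_j(X_{jt})\}\mathbf 1_{\{X_{jt}\ge c_{0j}\}}.
$$

Given $\mathcal F_T$, the vectors $(\zeta_{jt},\sigma_{jt})_{j\in[N]}$ are independent over $t$, and each $\zeta_{jt}$ is centered.

### 2.2 Estimators

Put $x_{jt}=(X_{jt}-c_{0j})/b_j$ and $I_{jt}=\mathbf 1_{\{|x_{jt}|\le1\}}$, with $I_{jt}=0$ for $t\notin[T]$. For a kernel $K$, the right local linear weights are

$$
w_{jt}^+=\frac{K(x_{jt})(S_{j2}-x_{jt}S_{j1})}{S_{j0}S_{j2}-S_{j1}^2}\mathbf 1_{\{x_{jt}\ge0\}},\qquad S_{ji}=\sum_{t=1}^Tx_{jt}^iK(x_{jt})\mathbf 1_{\{x_{jt}\ge0\}}.
$$

The left weights $w_{jt}^-$ use $\{x_{jt}<0\}$ in both formulas. Direct summation gives

$$
\sum_tw_{jt}^\pm=1,\qquad \sum_tw_{jt}^\pm x_{jt}=0.
\tag{2}
$$

With $w_{jt}=w_{jt}^+-w_{jt}^-$, define

$$
\hat\gamma_j=\sum_tw_{jt}Y_{jt},\qquad v_j^2=Tb_j\sum_tw_{jt}^2\operatorname{Var}(e_{jt}\mid\mathcal F_T),\qquad \mathcal I=\max_j\frac{(Tb_j)^{1/2}|\hat\gamma_j|}{v_j}.
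$$

Let $d_j=(Tb_j)^{1/2}\gamma_j/v_j$, and let $Z\sim N(0,I_N)$ be independent of everything else. The quantity to be bounded is

$$
\delta=\sup_{u\in\mathbb R}\big|\mathbb P(\mathcal I\le u)-\mathbb P(|Z+d|_\infty\le u)\big|.
$$

When a denominator vanishes, $\mathcal I$ and $d$ may be defined arbitrarily.

## 3 Main Theorems

### 3.1 Assumptions

Assumptions 1–6 are those of CKSW, with the same numbering. Fix $q>2$. All bounds are uniform in $j$ and $t$.

**Assumption 1 (Moment).** The entries of $\eta_t$ are i.i.d. with mean zero and variance one. Either (i) their $q$th absolute moment is at most $C$, or (ii) $\sup_{|v|_2\le c}\mathbb Ee^{|v^\top\eta_0|}\le C$.

Let $g_{jt}$ be the conditional density of $X_{jt}$ given $\mathcal F_{t-1}$. Let $g_{jt}^{(k)}$ be the same random function with $\iota_{t-1-k}$ replaced by an independent copy.

**Assumption 2 (Dependence).** (i) For some $p>2$ and $\alpha>0$, the numbers $\theta_k=\|\max_{j,t}|g_{jt}(c_{0j})-g_{jt}^{(k)}(c_{0j})|\|_p$ satisfy $\sum_{k\ge m}\theta_k\le Cm^{-\alpha}$ for $m\ge1$. (ii) For some $\beta>0$, we have $\sum_{k\ge m}|A_{k,j}|_2\le C(m\vee1)^{-\beta}$ for $m\ge0$.

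**Assumption 3 (Joint density).** For $j\ne l$, the conditional density of $(X_{jt},X_{lt})$ given $\mathcal F_{t-1}$ is at most $C$.

**Assumption 4 (Latent variables).** The functions $h_j$ and $\tau_j$ are uniformly Lipschitz in their second argument, and $\mathbb E(|U_{jt}|_2^q\mid\mathcal F_T)\le C$.

**Assumption 5 (Smoothness).** For $|x-c_{0j}|\le b_j$:

(i) $g_{jt}\le C$, $\mathbb Eg_{jt}(c_{0j})\ge g_0$ for a constant $g_0>0$, and $|g_{jt}(x)-g_{jt}(c_{0j})|\le Cb$;

(ii) $f_j(x)=f_j(c_{0j})+\partial_\pm f_j(c_{0j})(x-c_{0j})+O((x-c_{0j})^2)$, where $\pm$ is the sign of $x-c_{0j}$;

(iii) $\inf_u\sigma_j(c_{0j},u)>0$ and $\sup_u|\sigma_j(x,u)/\sigma_j(c_{0j},u)-1|\le Cb$.

**Assumption 6 (Kernel and bandwidth).** The kernel is a probability density with support $[-1,1]$ and bounded derivative there. Its one-sided moments $K_i^\pm$ satisfy $1<K_0^\pm K_2^\pm/(K_1^\pm)^2\le C$. Moreover, $\min_jb_j\asymp b\to0$ and $n/\ell\to\infty$.

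The next two assumptions supply the bounds that CKSW use without listing them (see Remark 1).

**Assumption 7 (Scale).** For $|x-c_{0j}|\le b_j$, we have $\sup_u|\sigma_j(x,u)|\le C$ and $\operatorname{Var}(e_{jt}\mid X_{jt}=x)\ge c$.

**Assumption 8 (Tails).** (i) In case (i) of Assumption 1, for every deterministic array with $|s_{ji}|\le1$,

$$
\mathbb E\max_j\Big|\sum_{i\ge0}s_{ji}A_{i,j}^\top\eta_0\Big|^q+\mathbb E\max_jI_{jt}|\zeta_{jt}|^q\le C.
$$

(ii) In case (ii) of Assumption 1, $I_{jt}\mathbb E(e^{c|\zeta_{jt}|}\mid\mathcal F_T)\le C$.

The conditions on $\zeta_{jt}$ hold, for example, if $h_j$ and $\tau_j$ are uniformly bounded or there are no latent variables.

### 3.2 Gaussian Approximation Results

The rate in Theorem 3.1 of CKSW is, up to constants,

$$
\mathcal R_{NT}=\Delta+\begin{cases}\ell\,(T^{2/q}/n)^{1/3}+\ell N^{1/q}T^{-\beta}&\text{in case (i)},\\ \ell\,T^{-\beta}&\text{in case (ii)},\end{cases}
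$$

where $\Delta=(\ell^7/n)^{1/6}+(LTb^5)^{1/2}+b^{1/3}L^{2/3}+T^{-\{(\alpha p)\wedge(p/2-1)\}}$. We work with the smaller quantity

$$
\Delta_*=(\ell^5/n)^{1/6}+(LTb^5)^{1/2}+b^{1/3}L^{2/3}.
$$

**Theorem 3.1 (Gaussian approximation).** *Under Assumptions 1–8, $\delta\lesssim\mathcal R_{NT}$. More precisely,*

$$
\delta\lesssim\begin{cases}\Delta_*+L(T^{2/q}/n)^{1/3}+N^{1/q}T^{-\beta}&\text{in case (i)},\\ \Delta_*&\text{in case (ii)}.\end{cases}
$$

The same proof gives a bound without Assumption 8.

**Theorem 3.2 (No tail assumption).** *Under Assumptions 1–7,*

$$
\delta\lesssim\Delta_*+L\{(Nn)^{2/q}/n\}^{1/3}.
$$

The last term vanishes when $N$ is smaller than $n^{q/2-1}$ by a sufficient power of $L$. The next result shows that this exponent is sharp for $q\ge3$, and that the added assumptions cannot simply be removed.

**Proposition 3.3 (Counterexamples).** *Fix $q\ge3$ and $a>q/2-1$, and let $b_j=T^{-1/4}$ and $N=\lceil n^a\rceil$. Delete any one of the following from the hypotheses of Theorem 3.1:*

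*(a) Assumption 8(i);*

*(b) Assumption 8(ii);*

*(c) the upper bound in Assumption 7;*

*(d) the lower bound in Assumption 7.*

*Then there are models satisfying the remaining hypotheses, with all $\gamma_j=0$, for which $\mathcal R_{NT}\to0$ and $\delta\to1$.*

**Remark 1 (The added assumptions in CKSW).** Their bias estimate uses $v_j\gtrsim1$. The proof of their Lemma A.1 bounds $w_{jt}\sigma_{jt}$ by $O(1/n)$, which uses boundedness of $\sigma_j$. Part (i) of that proof asserts dimension-free $q$th moment bounds for the maximum over $j$ of each summand. These correspond to (A.10) below, which is our only use of Assumption 8(i). Part (ii) asserts an exponential moment for $nw_{jt}\zeta_{jt}$, although Assumption 4 provides only $q$ moments.

**Remark 2 (When Assumption 8 is unnecessary).** In case (i), Theorem 3.2 already gives $\delta\lesssim\mathcal R_{NT}$ if $Nb\lesssim1$, or if $T^{3\beta}\le n^{1-2/q}$. For the second claim, write its last term as $x^{2/3}y^{1/3}\le x+y$, with $x=LN^{1/q}T^{-\beta}$ and $y=LT^{2\beta}n^{2/q-1}\le L(T^{2/q}/n)^{1/3}$.

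### 3.3 Key Intuition behind the Shorter Proof

Each window is visited about $n$ times. Two windows are visited together, at a given lag, at most about $nb+\ell$ times. The ratio of these counts bounds all the unwanted covariances. Since $v_j$ is built from the actual weights, the remaining variance terms add up to exactly one. There is thus no need to identify the limit of the weights.

CKSW apply the central limit theorem of Chernozhukov, Chetverikov and Kato (2017) twice, at the level of distribution functions. This requires finite sums and variances bounded away from zero. Hence they truncate the linear process, separately in each moment case, and bound a random quadratic form from below using Freedman's inequality and a tail inequality of Zhang and Wu (2017). A Gaussian comparison theorem then adjusts the covariance.

A bound for smooth test functions needs none of these steps. It allows infinite sums, degenerate covariances and an arbitrary target covariance. We remove the smoothing only once, when the Gaussian vector already has independent coordinates and anti-concentration is elementary. The two moment cases differ only in the final estimate of one moment sum.

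## 4 Conclusion

Once its scale and tail conditions are stated, the GA theorem of CKSW follows from window counts and two applications of one smooth comparison. Their rate is recovered in full, with a smaller logarithmic factor in the leading term. Assumptions 1–6 alone do not justify Gaussian critical values beyond the dimension $n^{q/2-1}$, however weak the serial dependence.

## Appendix A: Proofs of the Main Results

### A.1 Standard Inequalities and Three Lemmas

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 2.10 and Corollary 2.6). For each $i\le N^2$, let $(y_{ki})_k$ be finitely many independent variables with $|y_{ki}|\le B$ and $\sum_k\mathbb Ey_{ki}^2\le v$. Then

$$
\mathbb E\max_i\Big|\sum_k(y_{ki}-\mathbb Ey_{ki})\Big|\lesssim\sqrt{vL}+BL.
\tag{A.1}
$$

We also use Nemirovski's inequality for martingale differences $y_t$ in $\mathbb R^N$:

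$$
\mathbb E\Big|\sum_ty_t\Big|_\infty^2\lesssim L\sum_t\mathbb E|y_t|_\infty^2.
\tag{A.2}
$$

It follows by iterating $|x+y|_s^2\le|x|_s^2+y^\top\nabla|x|_s^2+(s-1)|y|_s^2$, valid for $s\ge2$ (Dümbgen et al., 2010), with $s=2L$.

**Lemma A.1 (Design).** *Under Assumptions 2(i), 3, 5(i) and 6, there is an event $\mathcal A\in\mathcal F_T$ with $\mathbb P(\mathcal A^c)\lesssim(L/T)^{1/2}$ on which, uniformly in all indices,*

$$
\sum_tI_{jt}\lesssim n,\qquad |w_{jt}|\lesssim I_{jt}/n,
$$

$$
\sum_tI_{jt}I_{l,t+h}\lesssim nb+\ell\qquad\text{unless }j=l\text{ and }h=0.
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. For $\lambda>0$ and $u\in\mathbb R$, define

$$
P(x)=\sum_{j=1}^N2\cosh(\lambda x_j),\qquad \Psi_u(x)=\chi\Big(\frac{\log P(x)-\lambda u}{L}\Big).
$$

Since $\lambda|x|_\infty\le\log P(x)\le\lambda|x|_\infty+L$,

$$
\mathbf 1_{\{|x|_\infty\le u\}}\le\Psi_u(x)\le\mathbf 1_{\{|x|_\infty\le u+2L/\lambda\}}.
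\tag{A.3}
$$

**Lemma A.2 (Smooth comparison).** *Let $S=\sum_k\xi_k$ be a countable sum of independent centered vectors in $\mathbb R^N$ with $\sum_k\mathbb E|\xi_k|_2^2<\infty$. Let $G\sim N(0,\Sigma)$ for any covariance matrix $\Sigma$. For $r>2$, put $M=(\sum_k\mathbb E|\xi_k|_\infty^r)^{1/r}$. Put $\mu=\max_j\sum_k\mathbb E\xi_{kj}^4$ if $r>4$, and $\mu=0$ otherwise. Then, for all $x$, $u$ and $\lambda$,*

$$
|\mathbb E\Psi_u(x+S)-\mathbb E\Psi_u(x+G)|\le C\frac{\lambda^2}{L}\Big\{|\operatorname{Cov}(S)-\Sigma|_{\max}+\sqrt{L\mu}+LM^2\Big\},
$$

*where $C$ depends only on $\chi$.*

The last lemma is an elementary special case of the inequality of Nazarov (2003).

**Lemma A.3 (Anti-concentration).** *For every $x\in\mathbb R^N$, the density of $|Z+x|_\infty$ is at most $2+\sqrt{2L}$.*

### A.2 Proof of Theorems 3.1 and 3.2

Steps 1–4 reduce both theorems to a bound on one moment sum, which Step 5 provides.

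**Step 1: Decomposition.** On $\mathcal A$, Assumption 7, the Cauchy–Schwarz inequality and (2) give

$$
v_j^2\gtrsim n\Big(\sum_t|w_{jt}|\Big)^2\Big/\sum_tI_{jt}\gtrsim1.
$$

Put $a_{jt}=(Tb_j)^{1/2}w_{jt}/v_j$ on $\mathcal A$. Set $a_{jt}=0$ off $\mathcal A$ and for $t\notin[T]$. By Lemma A.1,

$$
|a_{jt}|\lesssim n^{-1/2}I_{jt},\qquad \sum_t|a_{jt}|\lesssim n^{1/2}.
\tag{A.4}
$$

By (2) and Assumption 5(ii), $|\sum_tw_{jt}f_j(X_{jt})|\lesssim b^2$ on $\mathcal A$. Therefore, on $\mathcal A$,

$$
\mathcal I=|d+\rho+V+W|_\infty,\qquad V_j=\sum_ta_{jt}\zeta_{jt},\qquad W_j=\sum_ta_{jt}\sigma_{jt}\epsilon_{jt},
$$

where $\rho$ is $\mathcal F_T$-measurable and $|\rho|_\infty\lesssim n^{1/2}b^2$. For $m\ge0$, define vectors with coordinates

$$
\nu_{tj}=a_{jt}\zeta_{jt},\qquad \xi_{kj}^{(m)}=\Gamma_{jk}^{(m)\top}\eta_k,\qquad\text{where }\ \Gamma_{jk}^{(m)}=\sum_{t\ge k+m}a_{jt}\sigma_{jt}A_{t-k,j},
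$$

and write $\xi_k=\xi_k^{(0)}$. Given $\mathcal F_T$, the sum $V=\sum_t\nu_t$ has independent centered terms. Given $\mathcal G_T$, so does $W=\sum_{k\le T}\xi_k$.

**Step 2: Moments.** For $r\ge2$, let $\kappa_r$ be the smallest constant such that $\|v^\top\eta_0\|_r\le\kappa_r|v|_2$ for all $v$ and $I_{jt}\mathbb E(|\zeta_{jt}|^r\mid\mathcal F_T)\le\kappa_r^r$ for all $j,t$.

We have $\kappa_r\lesssim1$ for $r\le q$. For $\eta_0$ this is the Marcinkiewicz–Zygmund inequality. For $\zeta_{jt}$ it follows from Assumption 4, since $|\zeta_{jt}|\lesssim|U_{jt}|_2+\mathbb E(|U_{jt}|_2\mid\mathcal F_T)$. Under Assumptions 1(ii) and 8(ii), the inequality $y^r\le r^re^y$ for $y\ge0$ gives $\kappa_r\lesssim r$ for all $r\ge2$.

By (A.4) and Assumptions 2(ii) and 7,

$$
\max_k|\Gamma_{jk}^{(m)}|_2\lesssim n^{-1/2}(m\vee1)^{-\beta},\qquad \sum_k|\Gamma_{jk}^{(m)}|_2\lesssim n^{1/2}(m\vee1)^{-\beta}.
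$$

Using $\sum_k|y_k|^r\le\max_k|y_k|^{r-1}\sum_k|y_k|$, we obtain

$$
\sum_t\mathbb E(|\nu_{tj}|^r\mid\mathcal F_T)\le n\Big(\frac{C\kappa_r}{\sqrt n}\Big)^r,\qquad
\sum_k\mathbb E(|\xi_{kj}^{(m)}|^r\mid\mathcal G_T)\le n\Big(\frac{C\kappa_r}{\sqrt n\,(m\vee1)^\beta}\Big)^r,
\tag{A.5}
$$

with $C$ independent of $r$. The case $r=2$ gives the square summability required in Lemma A.2.

From now on, take $r=\ell$ for case (ii) of Theorem 3.1, and $r=q$ otherwise. Whenever $r>4$ we have $\kappa_4\lesssim1$. So (A.5) gives $\mu\lesssim1/n$ for both conditional sums. Put

$$
M_r=\Big(\sum_t\mathbb E|\nu_t|_\infty^r+\sum_k\mathbb E|\xi_k|_\infty^r\Big)^{1/r}.
$$

**Step 3: Covariances.** Let $D$ be the diagonal matrix with entries

$$
D_j=\operatorname{Var}(\epsilon_{j0})\sum_ta_{jt}^2\,\mathbb E(\sigma_{jt}^2\mid\mathcal F_T).
$$

On $\mathcal A$, the definition of $v_j$ gives $\operatorname{Var}(V_j\mid\mathcal F_T)=1-D_j$. In particular, $0\le D_j\le1$. For $j\ne l$, we have $|\operatorname{Cov}(V_j,V_l\mid\mathcal F_T)|\lesssim n^{-1}\sum_tI_{jt}I_{lt}$. Hence, on $\mathcal A$,

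$$
|\operatorname{Cov}(V\mid\mathcal F_T)-(I_N-D)|_{\max}\lesssim b+\ell/n.
\tag{A.6}
$$

Next,

$$
\operatorname{Cov}(W_j,W_l\mid\mathcal G_T)=\sum_h\mathbb E(\epsilon_{j0}\epsilon_{lh})\sum_ta_{jt}\sigma_{jt}\,a_{l,t+h}\sigma_{l,t+h},
$$

and $\sum_h|\mathbb E\epsilon_{j0}\epsilon_{lh}|\le(\sum_k|A_{k,j}|_2)(\sum_k|A_{k,l}|_2)\lesssim1$. By Lemma A.1, all terms other than the one with $j=l$ and $h=0$ contribute $O(b+\ell/n)$ in total.

Given $\mathcal F_T$, the remaining term has mean $D_j$ and is a sum of $O(n)$ independent variables of size $O(1/n)$. By (A.1) and $L\le\ell\le n$,

$$
\mathbb E|\operatorname{Cov}(W\mid\mathcal G_T)-D|_{\max}\lesssim b+(\ell/n)^{1/2}.
\tag{A.7}
$$

**Step 4: Gaussian replacement.** Let $Z'$ and $Z''$ be standard Gaussian vectors, independent of each other and of the data. On $\mathcal A$, apply Lemma A.2 twice:

1. Given $\mathcal G_T$, replace $W$ by $D^{1/2}Z'$. The shift is $x=d+\rho+V$.
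2. Given $\mathcal F_T$ and $Z'$, replace $V$ by $(I_N-D)^{1/2}Z''$. The shift is $x=d+\rho+D^{1/2}Z'$.

Given $\mathcal F_T$, the sum of the two Gaussian vectors is $N(0,I_N)$. By Jensen's inequality, each conditional version of $M^2$ has mean at most $M_r^2$. Thus (A.6) and (A.7) give, uniformly in $u$,

$$
\big|\mathbb E\mathbf 1_{\mathcal A}\{\Psi_u(d+\rho+V+W)-\Psi_u(d+\rho+Z)\}\big|\lesssim\frac{\lambda^2\omega}{L},\qquad \omega=b+(\ell/n)^{1/2}+LM_r^2.
$$

Use this at $u$ and at $u-2L/\lambda$, together with (A.3). Given $\mathcal F_T$, Lemma A.3 bounds the cost of moving the Gaussian threshold by $2L/\lambda+|\rho|_\infty$. This yields

$$
\delta\lesssim\frac{\lambda^2\omega}{L}+\sqrt L\Big(\frac L\lambda+n^{1/2}b^2\Big)+\mathbb P(\mathcal A^c).
$$

Choose $\lambda^3=L^{5/2}/\omega$, so that both terms involving $\lambda$ equal $L^{2/3}\omega^{1/3}$. Since $\mathbb P(\mathcal A^c)\lesssim(\ell/n)^{1/2}\le\Delta_*$, we conclude that

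$$
\delta\lesssim\Delta_*+LM_r^{2/3}.
\tag{A.8}
$$

**Step 5: The size of $M_r$.** Bounding a maximum over $j$ by a sum and using (A.5) gives

$$
M_r\lesssim\kappa_r(Nn)^{1/r}n^{-1/2}.
\tag{A.9}
$$

With $r=q$, this proves Theorem 3.2.

In case (ii) of Theorem 3.1, we have $r=\ell$, $\kappa_r\lesssim\ell$ and $(Nn)^{1/\ell}\le e$. Hence $LM_r^{2/3}\lesssim(\ell^5/n)^{1/3}\le\Delta_*^2$. Since $\delta\le1$, it follows that $\delta\lesssim\Delta_*$.

In case (i), we may assume $N^{1/q}T^{-\beta}\le1$. Take $m=\lceil T/2\rceil$. Coordinate $j$ of $\xi_k-\xi_k^{(m)}$ is $\sum_{0\le i<m}a_{j,k+i}\sigma_{j,k+i}A_{i,j}^\top\eta_k$. The scalar coefficients here are $O(n^{-1/2})$ and independent of $\eta_k$. Assumption 8(i) therefore gives

$$
\mathbb E|\nu_t|_\infty^q+\mathbb E|\xi_k-\xi_k^{(m)}|_\infty^q\lesssim n^{-q/2}.
\tag{A.10}
$$

At most $2T$ of the vectors $\xi_k-\xi_k^{(m)}$ are not identically zero. Minkowski's inequality, with (A.5) for the $\xi_k^{(m)}$, gives

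$$
M_q\lesssim n^{-1/2}\{T^{1/q}+(Nn)^{1/q}T^{-\beta}\}\lesssim n^{-1/2}T^{1/q}.
$$

Substituting in (A.8) completes the proof. ∎

### A.3 Proof of Proposition 3.3

Let the $X_{jt}$ be i.i.d. uniform on $[-1,1]$. Take $c_{0j}=0$, $\tau_j=0$ and $A_k=0$ for $k\ge1$. Assumption 2 then holds for arbitrarily large $\alpha$, $\beta$ and $p$, so $\mathcal R_{NT}\to0$. Also $d=0$ and $\mathbb P(|Z|_\infty\le\ell)\to1$. It remains to arrange that $\mathbb P(\mathcal I\le\ell)\to0$.

Fix $s\in(q,2a+2)$. Let $Q$ be a symmetric law with variance one and $Q(|x|>y)\asymp y^{-s}$ for $y\ge1$. Start from $h_j=0$, $\sigma_j=1$, $U_{jt}=0$, $A_0=I_N$ and i.i.d. random signs $\eta_{jt}$. Make the following change in the respective case:

(a) The $\eta_{jt}$ have law $Q$.

(b) The $U_{jt}$ are i.i.d. with law $Q$, independent of the covariates, and $h_j(x,u)=u$.

(c) The $U_{jt}$ are as in (b), and $\sigma_j(x,u)=1+|u|$.

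(d) $h_j(x,u)=x^2\mathbf 1_{\{x\ge0\}}$ and $A_0=s_TI_N$, with $s_T\in(0,1]$ chosen below.

Model (a) satisfies Assumption 1(i), and the others satisfy Assumption 1(ii). The remaining undeleted hypotheses hold by inspection.

In (a)–(c), the $e_{jt}$ are i.i.d., symmetric and independent of $\mathcal F_T$. They have a fixed finite variance, and $\mathbb P(|e_{jt}|>y)\gtrsim y^{-s}$ for $y\ge1$. The bound (A.4) still holds, since it uses only the lower bound in Assumption 7.

On $\mathcal A$ we have $\sum_ta_{jt}^2=1/\operatorname{Var}(e_{11})$. By (A.4) and $\sum_tI_{jt}\lesssim n$, at least $cn$ of the $|a_{jt}|$ exceed $cn^{-1/2}$. Lévy's inequality for independent symmetric summands (Ledoux and Talagrand, 1991, Proposition 2.3) gives, on $\mathcal A$,

$$
\mathbb P\Big(\Big|\sum_ta_{jt}e_{jt}\Big|>\ell\ \Big|\ \mathcal F_T\Big)\ge\frac12\,\mathbb P\Big(\max_t|a_{jt}e_{jt}|>\ell\ \Big|\ \mathcal F_T\Big)\gtrsim n^{1-s/2}\ell^{-s}.
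$$

These sums are conditionally independent over $j$. Since $s<2a+2$,

$$
\mathbb P(\mathcal I\le\ell)\le\mathbb P(\mathcal A^c)+\exp(-cNn^{1-s/2}\ell^{-s})\to0.
$$

In (d), the bias of $\hat\gamma_1$ is $b^2(S_{12}^2-S_{11}S_{13})/(S_{10}S_{12}-S_{11}^2)$. On the event $\mathcal A$ constructed in Appendix B.1, two distinct positive $x_{1t}$ receive positive kernel weight. The bias is therefore nonzero, by the strict Cauchy–Schwarz inequality.

Let $B_T>0$ be its absolute value divided by $(\sum_tw_{1t}^2)^{1/2}$. Then $B_T$ does not depend on $s_T$, and $\mathcal I\ge B_T/s_T-\sqrt T$ on $\mathcal A$. For small enough $s_T$, we get $\mathbb P(\mathcal I\le\ell)\le\mathbb P(\mathcal A^c)+1/T$. ∎

## Appendix B: Proofs of the Technical Lemmas

### B.1 Proof of Lemma A.1

*A counting inequality.* Let $B_1,\dots,B_T$ be adapted indicators, and put $p_t=\mathbb E(B_t\mid\mathcal F_{t-1})$. Since $\mathbb E(e^{sB_t}\mid\mathcal F_{t-1})\le\exp\{(e^s-1)p_t\}$, the variable $\exp\{s\sum_tB_t-(e^s-1)\sum_tp_t\}$ has mean at most one. Markov's inequality with $s=\pm1$ shows that, outside an event of probability at most $2e^{-2\ell}$,

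$$
\tfrac12\sum_tp_t-2\ell\le\sum_tB_t\le2\sum_tp_t+2\ell.
\tag{B.1}
$$

By Assumption 6, each of $(-1,0)$ and $(0,1)$ contains two disjoint closed intervals of positive length on which $K\ge c$. Fix these four intervals. Apply (B.1) to the following sequences:

- $I_{jt}$;
- $\mathbf 1_{\{x_{jt}\in J\}}$, for each of the four intervals $J$;
- $I_{j,t-h}I_{lt}$, for $0\le h<T$.

There are at most $6N^2T$ sequences, so (B.1) holds for all of them with probability at least $1-12/T$.

*Upper bounds.* For $I_{jt}$ we have $p_t\lesssim b$, and so $\sum_tI_{jt}\lesssim n$. For $I_{j,t-h}I_{lt}$ we have $p_t\lesssim bI_{j,t-h}$ if $h\ge1$. If $h=0$ and $j\ne l$, Assumption 3 gives $p_t\lesssim b^2$. In both cases the count is $O(nb+\ell)$. Negative lags follow by exchanging $j$ and $l$.

*Lower bounds.* Let $\mathbf g_t=(g_{jt}(c_{0j}))_{j\in[N]}$ and $\mathcal P_s=\mathbb E(\cdot\mid\mathcal F_s)-\mathbb E(\cdot\mid\mathcal F_{s-1})$. Then $\mathbf g_t-\mathbb E\mathbf g_t=\sum_{k\ge0}\mathcal P_{t-1-k}\mathbf g_t$. For fixed $k$, the vectors

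$$
\mathcal P_{t-1-k}\mathbf g_t=\mathbb E(\mathbf g_t-\mathbf g_t^{(k)}\mid\mathcal F_{t-1-k})
$$

are martingale differences in $t$, and their maximum norms are at most $\theta_k$ in $L^2$. Also $\theta_0\lesssim1$, because the densities are bounded. By (A.2) and Assumption 2(i),

$$
\mathbb E\Big|\sum_t(\mathbf g_t-\mathbb E\mathbf g_t)\Big|_\infty\lesssim\sqrt{LT}\sum_{k\ge0}\theta_k\lesssim\sqrt{LT}.
$$

Hence $\min_j\sum_tg_{jt}(c_{0j})\ge g_0T/2$ with probability $1-O((L/T)^{1/2})$. Let $\mathcal A$ be the event on which this bound and all the above instances of (B.1) hold.

For $\mathbf 1_{\{x_{jt}\in J\}}$, Assumption 5(i) gives $p_t\ge b_j|J|\{g_{jt}(c_{0j})-Cb\}$. Since $b\to0$ and $\ell=o(n)$, on $\mathcal A$ each of the four intervals contains at least $cn$ of the points $x_{j1},\dots,x_{jT}$.

*Weights.* On $\mathcal A$, we have $|S_{ji}|\lesssim n$ for $i=0,1,2$, and

$$
S_{j0}S_{j2}-S_{j1}^2=\frac12\sum_{s,t:\ x_{js},x_{jt}\ge0}K(x_{js})K(x_{jt})(x_{js}-x_{jt})^2\gtrsim n^2.
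$$

For the last inequality, keep only the pairs with one point in each positive interval. Thus $|w_{jt}^+|\lesssim I_{jt}/n$. The two negative intervals give the same bound for $w_{jt}^-$. ∎

### B.2 Proof of Lemma A.2

Write $\Psi=\Psi_u$, and let $\nabla^m\Psi(x)[h]$ denote its $m$th derivative in direction $h$.

*Derivatives.* The numbers $\pi_j(x)=2\cosh(\lambda x_j)/P(x)$ sum to one and satisfy $\pi_j(x+h)\le e^{2\lambda|h|_\infty}\pi_j(x)$. We have $\Psi=F\circ P$, where $|y^mF^{(m)}(y)|\lesssim1/L$ for $1\le m\le4$. The mixed partial derivatives of $P$ vanish, and $|\partial_j^mP|\le\lambda^m\pi_jP$. The chain rule and Hölder's inequality for the weights $\pi_j$ give

$$
\sum_{j,l}|\partial_j\partial_l\Psi|\lesssim\frac{\lambda^2}L,\qquad |\nabla^m\Psi(x)[h]|\lesssim\frac{\lambda^m}L\sum_j\pi_j(x)|h_j|^m\quad(1\le m\le4).
\tag{B.2}
$$

*Reductions.* By $L^2$ convergence it suffices to treat finite sums. Since $0\le\Psi\le1$, we may assume that

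$$
\lambda^2\{(\mu/L)^{1/2}+M^2\}\le1.
\tag{B.3}
$$

Let $(\xi_k')$ be an independent copy of $(\xi_k)$, and take $G$ independent of both. Put $\tilde\xi_k=\xi_k-\xi_k'$ and $\bar\xi_k=\tilde\xi_k\mathbf 1_{\{|\tilde\xi_k|_\infty\le2M\}}$. Since $\sum_k\mathbb E|\tilde\xi_k|_\infty^r\le(2M)^r$,

$$
\sum_k\mathbb E|\tilde\xi_k-\bar\xi_k|_\infty^2\le4M^2,\qquad \max_j\sum_k\mathbb E\bar\xi_{kj}^4\le16(\mu+M^4).
\tag{B.4}
$$

The second bound uses $\bar\xi_{kj}^4\le(2M)^{4-r}|\tilde\xi_k|_\infty^r$ if $r\le4$, and $\mathbb E\tilde\xi_{kj}^4\le16\,\mathbb E\xi_{kj}^4$ if $r>4$.

The matrix $\hat\Sigma=\frac12\sum_k\tilde\xi_k\tilde\xi_k^\top$ has mean $\operatorname{Cov}(S)$. Apply (A.1) to $\bar\xi_{kj}\bar\xi_{kl}$ with $B=4M^2$, and to $\bar\xi_{kj}^4$ with $B=16M^4$. By (B.4), which controls both the variances and the discarded terms,

$$
\mathbb E|\hat\Sigma-\operatorname{Cov}(S)|_{\max}\lesssim\sqrt{L\mu}+LM^2,\qquad \mathbb E\max_j\sum_k\bar\xi_{kj}^4\lesssim\mu+LM^4.
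\tag{B.5}
$$

*Interpolation.* For $0<s<1$, let $Y=x+\sqrt s\,S+\sqrt{1-s}\,G$. Gaussian integration by parts gives

$$
2\frac{\mathrm d}{\mathrm ds}\mathbb E\Psi(Y)=s^{-1/2}\sum_k\mathbb E\,\xi_k^\top\nabla\Psi(Y)-\mathbb E\langle\Sigma,\nabla^2\Psi(Y)\rangle,
$$

where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Put $\psi_k(z)=\nabla^2\Psi(Y-z\sqrt s\,\tilde\xi_k)[\tilde\xi_k]$ for $0\le z\le1$.

Exchanging $\xi_k$ and $\xi_k'$ preserves the joint law and sends $(Y,\tilde\xi_k)$ to $(Y-\sqrt s\,\tilde\xi_k,-\tilde\xi_k)$. Hence $\mathbb E\psi_k(0)=\mathbb E\psi_k(1)$. As $\xi_k'$ is centered and independent of $Y$, the same exchange gives

$$
\mathbb E\,\xi_k^\top\nabla\Psi(Y)=\tfrac12\mathbb E\,\tilde\xi_k^\top\{\nabla\Psi(Y)-\nabla\Psi(Y-\sqrt s\,\tilde\xi_k)\}=\frac{\sqrt s}2\,\mathbb E\int_0^1\psi_k(z)\,\mathrm dz.
$$

Let $R_k=\int_0^1\psi_k(z)\,\mathrm dz-\frac12\{\psi_k(0)+\psi_k(1)\}$ be the error of the trapezoidal rule. Since $\frac12\sum_k\psi_k(0)=\langle\hat\Sigma,\nabla^2\Psi(Y)\rangle$, we arrive at

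$$
2\frac{\mathrm d}{\mathrm ds}\mathbb E\Psi(Y)=\mathbb E\langle\hat\Sigma-\Sigma,\nabla^2\Psi(Y)\rangle+\frac12\sum_k\mathbb ER_k.
\tag{B.6}
$$

By (B.2) and (B.5), the first term on the right obeys the bound claimed in the lemma.

*The remainder.* If $|\tilde\xi_k|_\infty>2M$, then $|R_k|\le2\sup|\psi_k|\lesssim\lambda^2L^{-1}|\tilde\xi_k-\bar\xi_k|_\infty^2$. Otherwise $\lambda|\tilde\xi_k|_\infty\le2$ by (B.3), so $\pi_j(Y-z\sqrt s\,\tilde\xi_k)\le e^4\pi_j(Y)$. In that case

$$
|R_k|\le\sup|\psi_k''|\lesssim\frac{\lambda^4}L\sum_j\pi_j(Y)\bar\xi_{kj}^4.
$$

The weights $\pi_j(Y)$ do not depend on $k$. Summing over $k$ and using (B.4), (B.5) and then (B.3), we get

$$
\sum_k\mathbb E|R_k|\lesssim\frac{\lambda^2M^2}L+\lambda^4\Big(\frac\mu L+M^4\Big)\lesssim\frac{\lambda^2}L\big(\sqrt{L\mu}+LM^2\big).
$$

Integrating (B.6) over $s\in(0,1)$ proves the lemma. ∎

### B.3 Proof of Lemma A.3

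Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. The Mills ratio bound $\phi(y)\le(1+y_+)\bar\Phi(y)$ holds for all $y$, and $\phi(y)\le e^{-L}=1/(2N)$ for $y>\sqrt{2L}$. Therefore

$$
\phi(y)\le(1+\sqrt{2L})\bar\Phi(y)+\frac1{2N}\qquad\text{for all }y.
$$

For $u>0$, put $p_j=\mathbb P(|Z_j+x_j|>u)=\bar\Phi(u-x_j)+\bar\Phi(u+x_j)$. The density of $|Z+x|_\infty$ at $u$ is

$$
\sum_j\{\phi(u-x_j)+\phi(u+x_j)\}\prod_{l\ne j}(1-p_l)\le1+(1+\sqrt{2L})\sum_jp_j\prod_{l\ne j}(1-p_l).
$$

The last sum is the probability that exactly one of the $|Z_j+x_j|$ exceeds $u$, so it is at most one. ∎
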